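# Beyond Nonlinear Shrinkage for Portfolio Selection: Goldilocks Meets Non-Normal Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear shrinkage is the best way to correct the eigenvalues of the sample covariance matrix for portfolio selection. We ask whether it is the best of all estimators. We work in the model for which it was derived: returns are i.i.d. shocks with twelve moments, multiplied by the symmetric square root of a well-conditioned covariance matrix; the return signal has a uniformly random direction; and the ratio of assets to observations tends to $c\ne1$.

Unless the limiting population spectrum is a single point, nonlinear shrinkage is asymptotically minimax if and only if the shocks are normal. One data-driven estimator strictly beats it for every non-normal shock distribution, every $c$, and every orientation of the population eigenvectors. For regular shock densities and atomless spectra, we find the best possible gain to first order as $c\to0$. Finally, suppose the shock distribution is known and consists of atoms of total mass $\kappa$ plus a density. Then the cost of estimation can be driven to zero for almost every covariance matrix if $c<\min(1,2\kappa)$, and cannot if $c>\min(1,2\kappa)$.

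KEY WORDS: Large-dimensional asymptotics, minimax risk, non-normal returns, nonlinear shrinkage, portfolio selection.

JEL CLASSIFICATION NOS: C13, C58, G11.

## 1 Introduction

Ledoit and Wolf (2014) estimate the covariance matrix in the Markowitz (1952) problem by keeping the sample eigenvectors and correcting each of the $N$ sample eigenvalues. They give two reasons for stopping there. First, an investor without prior views about the population eigenvectors has no basis for moving the sample ones. Second, when the sample size $T$ is comparable to $N$, the data can determine of order $N$ parameters but not of order $N^2$. The second reason is their Goldilocks principle.

Neither reason is a theorem. Their optimality result compares eigenvalue corrections with one another. Its solution is the same for every distribution of the underlying shocks, which suggests that this distribution does not matter. We show that, in their own model, it decides whether either reason is valid.

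Our first contribution is an estimator that improves on nonlinear shrinkage without any prior view. It is asymptotically never worse. If the shocks are not normal and the limiting spectrum is not a point, it is strictly better, at every concentration $c=\lim N/T\neq 1$ and by a margin that is uniform over the population eigenvectors. For normal shocks no uniform improvement exists.

Our second contribution measures the gain. For regular shock densities and atomless spectra, we determine the minimax risk over all portfolio rules to first order as $c\to0$. With Laplace shocks, between one third and one half of the excess variance of nonlinear shrinkage is avoidable.

Our third contribution locates the boundary of the Goldilocks principle. If the shocks have a density, estimating the whole matrix has a cost at every $c$. If they also have atoms of total mass $\kappa$, the cost disappears, for almost every covariance matrix, below the sharp threshold $c=\min(1,2\kappa)$.

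The closest earlier results concern signals of finite rank. There, entrywise transformations of non-normal data improve principal component analysis; see Perry et al. (2018) for additive noise and Jung et al. (2021) for spiked rectangular models. For signals of extensive rank, non-normal noise in matrix denoising is studied by Semerjian (2024) and He et al. (2026). Barbier et al. (2024) show that spectral denoising of products of discrete factors is suboptimal at high signal strength. In independent component analysis with an arbitrary mixing matrix, Auddy and Yuan (2023) obtain errors of order $\sqrt{N/T}$ and show that low-degree algorithms need nearly $N^2$ observations. These results do not compare estimators of a general covariance matrix with nonlinear shrinkage at a fixed concentration.

One caveat applies throughout. Our proofs use the symmetric square root that Ledoit and Wolf specify, which ties each asset to a shock of its own. We claim nothing about models in which the shocks undergo a further unknown rotation.

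Section 2 sets out the framework. Section 3 constructs the estimator. Section 4 computes the optimal gain. Section 5 treats the Goldilocks principle. Section 6 concludes. All proofs are in the Appendix.

## 2 Loss Function and Asymptotic Framework

The assumptions are those of Ledoit and Wolf (2014). We suppress the dependence on $T$.

**Assumption 2.1 (Dimensionality).** $N/T\to c\in(0,1)\cup(1,\infty)$.

**Assumption 2.2 (Population Covariance Matrix).** $\Sigma$ is nonrandom, with eigenvalues $\tau_i$ in a fixed interval $[h_0,h_1]\subset(0,\infty)$. Their empirical distribution converges to a law $H$ supported on a finite union of closed intervals.

**Assumption 2.3 (Data Generating Process).** We observe $Y=X\Sigma^{1/2}$, where $\Sigma^{1/2}$ is symmetric positive definite. The $T\times N$ matrix $X$ of *shocks* has i.i.d. entries with a fixed law $p$ of mean zero, variance one and finite twelfth moment.

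**Assumption 2.4 (Return Predictive Signal).** The vector $m$ is uniform on the unit sphere and independent of $X$.

The rows of $X$ and $Y$ are $x_t'$ and $y_t'$, and $S:=Y'Y/T$.

**Definition 2.1.** A *portfolio rule* is any measurable $w=w(Y,m)$ with $w'm=1$. Its risk is the expected out-of-sample variance $R(w,\Sigma):=\mathbb E\,w'\Sigma w$. For a covariance estimator, $R(\widehat\Sigma,\Sigma)$ denotes the risk of $w=\widehat\Sigma^{-1}m/(m'\widehat\Sigma^{-1}m)$. The minimax risk is
$$R_N^*:=\inf_w\ \sup_{V\text{ orthogonal}}R(w,V\Sigma V').$$

The rules in this infimum may use $p$ and the population eigenvalues. They know nothing about the eigenvectors.

Let $F$ be the limiting spectral distribution of $S$. Let $s$ be the Stieltjes transform of the limiting spectral distribution of $YY'/T$. Nonlinear shrinkage estimates the matrix $d^*(S)$, where
$$d^*(\lambda):=\frac1{\lambda|s(\lambda)|^2}\quad(\lambda>0),\qquad d^*(0):=\frac1{(c-1)s(0)}\quad(c>1).$$
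Its limiting loss, and that of an investor who knows $\Sigma$, are respectively
$$R_{\rm NL}:=\Big(\int\frac{dF}{d^*}\Big)^{-1}\qquad\text{and}\qquad R_0:=\Big(\int\frac{dH(\tau)}\tau\Big)^{-1}.$$
Neither depends on $p$.

## 3 An Estimator That Dominates Nonlinear Shrinkage

### 3.1 Motivation

Suppose we could observe the shocks with some noise. Their sample covariance with the returns would be a noisy version of $S\Sigma^{-1/2}$. This matrix is not diagonal in the sample eigenbasis, so it contains information that eigenvalue corrections cannot use.

A linear filter of the returns recovers each shock up to a nearly normal disturbance. When the shock is not normal, a nonlinear function of the filtered return can be correlated with the shock and uncorrelated with the disturbance. It then serves as the noisy observation. We build such a function from derivatives of the log characteristic function, a tool used in source separation by Yeredor (2000).

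### 3.2 Bona Fide Estimator

Reserve the last $\lceil\sqrt T\rceil$ observations for validation. Divide the remaining *training* observations into two halves: a *pilot* sample and a set $\mathcal T$ of size $n$. For positive integers $b,k$, a frequency $\theta>0$ and a complex number $\beta$, form a candidate as follows.

1. Split the pilot sample into $k$ blocks of nearly equal size, with sample covariance matrices $S_1,\dots,S_k$. Set
$$G:=b^{-1/2}\sum_{j=0}^k\binom{2j}{j}4^{-j}\prod_{l=1}^j\Big(I-\frac{S_l}b\Big),\qquad z_t:=\theta Gy_t\quad(t\in\mathcal T).$$

2. With $\widehat\varphi_j:=n^{-1}\sum_{t\in\mathcal T}e^{\mathrm iz_{tj}}$, set
$$r_{tj}:=\frac{e^{\mathrm iz_{tj}}}{\widehat\varphi_j}-1-\mathrm iz_{tj},\qquad B:=\frac1n\sum_{t\in\mathcal T}y_tr_t'.$$
If some $\widehat\varphi_j$ is zero, take $B:=0$.

3. Let $D$ be the estimator of Ledoit and Wolf (2014), computed from the training observations, with eigenvalues clipped to $[1/b,b]$. Solve
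$$D^{-1}E+ED^{-1}=\operatorname{Re}\big[\beta(B+B')/2\big]$$
for $E$. Clip the eigenvalues of $E$ to $[-1/(2b),1/(2b)]$ and call the result $[E]$. The candidate inverse covariance matrix is $\Psi:=D^{-1}-[E]$.

Step 1 is the binomial series of $\Sigma^{-1/2}$, with powers estimated without bias from independent blocks. This is a standard device in functional estimation (Nemirovski, 2000).

Let $b$ and $k$ run up to $\lceil\log T\rceil$. Let $\theta$, $\operatorname{Re}\beta$ and $\operatorname{Im}\beta$ run over fractions whose numerators and denominators are at most $\lceil\log T\rceil$ in absolute value. Choose the candidate that minimizes $\operatorname{Tr}(\Psi S_{\rm val}\Psi)/(\operatorname{Tr}\Psi)^2$, where $S_{\rm val}$ is the sample covariance matrix of the validation observations. Set $\widehat\Sigma:=\Psi^{-1}$.

The estimator uses no knowledge of $p$, $H$, $h_0$ or $h_1$. It costs one nonlinear shrinkage and a polylogarithmic number of matrix products and eigendecompositions.

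### 3.3 Dominance

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold.*

*(a) $\limsup R(\widehat\Sigma,\Sigma)\le R_{\rm NL}$.*

*(b) If $p$ is not normal and $H$ is not a point mass, there is a $\delta>0$, depending only on $(p,c,H,h_0,h_1)$, such that*
$$\limsup\ \sup_{V\text{ orthogonal}}R(\widehat\Sigma,V\Sigma V')\le R_{\rm NL}-\delta.$$

The converse reflects the Bayesian interpretation of nonlinear shrinkage described by Bun et al. (2017). We include a proof under the present assumptions.

**Proposition 3.1.** *Under Assumptions 2.1–2.4 with normal $p$, we have $R_N^*\to R_{\rm NL}$.*

**Corollary 3.1.** *Let Assumptions 2.1–2.4 hold, and suppose $H$ is not a point mass. Then $R_N^*\to R_{\rm NL}$ if and only if $p$ is normal.*

**Remark 3.1.** Ignorance of the eigenvectors justifies rotation equivariance when the model itself is rotation invariant. Here $YV=(XV)(V'\Sigma V)^{1/2}$, and $XV$ has i.i.d. entries for all $V$ only in the normal case. ■

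## 4 Size of the Optimal Gain

The margin supplied by the proof of Theorem 3.1 may be small. At low concentration we can identify the best possible one.

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, and let $H$ have no atoms. Suppose $p$ has an absolutely continuous density $f$ whose score $\rho:=-f'/f$ satisfies $\mathbb E(1+x^2)\rho(x)^2<\infty$. Put $\mathcal I:=\mathbb E\rho(x)^2$ and*
$$e(\tau,\tau'):=\frac{(\sqrt\tau+\sqrt{\tau'})^2}{\mathcal I(\tau+\tau')+2\sqrt{\tau\tau'}},\qquad\Gamma:=R_0\iint\frac{e(\tau,\tau')}\tau\,dH(\tau)\,dH(\tau').$$
*As $c\to0$ with $p,H,h_0,h_1$ fixed, both $\liminf_NR_N^*$ and $\limsup_NR_N^*$ equal*
$$R_0\,[1+\Gamma c+o(c)],\qquad\text{whereas}\qquad R_{\rm NL}=R_0\,[1+c+o(c)].$$

Thus $\Gamma$ is the fraction of the excess variance of nonlinear shrinkage that is unavoidable. The formula gives
$$\frac1{\mathcal I}\le\Gamma\le\frac2{1+\mathcal I}.$$
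The Fisher information $\mathcal I$ is one for the normal law, greater than one otherwise, and two for the Laplace law. The bound is approached by a one-step correction of the square root of a sample covariance matrix. It is given in (A.7) and uses $p$, $h_0$ and $h_1$.

## 5 The Boundary of the Goldilocks Principle

We now ask when all $N(N+1)/2$ parameters can be learned well enough that estimation costs nothing. Fix $h_0<h_1$ and define
$$\operatorname{Reg}_N:=\inf_w\ \operatorname*{ess\,sup}_{h_0I\le\Sigma\le h_1I}\Big[R(w,\Sigma)-\mathbb E\frac1{m'\Sigma^{-1}m}\Big].$$
The essential supremum refers to Lebesgue measure on symmetric matrices. The rule may use $p$, $h_0$ and $h_1$.

**Theorem 5.1.** *Let Assumptions 2.1, 2.3 and 2.4 hold. Suppose $p$ is the sum of a discrete measure of mass $\kappa\in[0,1]$ and an absolutely continuous measure.*

*(a) If $c<\min(1,2\kappa)$, then $\operatorname{Reg}_N\to0$.*

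*(b) If $c>\min(1,2\kappa)$, then $\liminf\operatorname{Reg}_N>0$.*

The threshold comes from a count of degrees of freedom. Each shock that falls on an atom gives one exact linear equation for $\Sigma^{-1/2}$. There are about $\kappa NT$ such equations and $N^2/2$ unknowns. If $T<N$, even complete knowledge of the shocks leaves part of the matrix undetermined.

The count does not prove (a), because the positions of the atoms are unobserved and the equations could be redundant. We rule out redundancy by a symmetry argument from the theory of erasure codes (Kudekar et al., 2017; Kumar et al., 2016). The role of the discrete mass parallels the one found by Wu and Verdú (2010) in analog compression.

**Remark 5.1.** The rule behind (a) is an exhaustive search. It establishes what the data contain, and we do not propose it for practical use. ■

## 6 Conclusion

In the model of Ledoit and Wolf (2014), with a nondegenerate spectrum, keeping the sample eigenvectors is minimax exactly when the shocks are normal. Any other shock distribution allows a strict improvement that requires no prior beliefs. The impossibility of learning the whole matrix holds for all shocks with a density, and it fails below a sharp threshold once atoms are added.

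The exact minimax risk for non-normal shocks at a fixed concentration remains open. So does the value of the new estimators on historical returns, which we have not tested.

## A Mathematical Proofs

### A.1 Preliminaries

Write $A:=\Sigma^{1/2}$, $W:=\Sigma^{-1/2}$ and $a_i:=\sqrt{\tau_i}$. The eigenpairs of $\Sigma$ and $S$ are $(\tau_i,v_i)$ and $(\lambda_i,u_i)$. Put $\langle Z\rangle:=\operatorname{Tr}(Z)/N$ and $|Z|_2:=\|Z\|_F/\sqrt N$, and let $\|Z\|$ be the operator norm. The abbreviation w.h.p. means with probability tending to one. Clipping eigenvalues to an interval is the projection onto a convex set, and hence a contraction for $|\cdot|_2$.

We use four published results.

**(P1)** For a $T\times N$ matrix $X$ of i.i.d. standardized real or complex entries with finite fourth moment, the extreme ones among the $\min(N,T)$ largest eigenvalues of $X^*X/T$ tend to $(1\pm\sqrt c)^2$ (Bai and Silverstein, 2010, Theorem 5.11).

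**(P2)** The measure $N^{-1}\sum_{i,j}(u_i'v_j)^2\delta_{(\lambda_i,\tau_j)}$ converges almost surely to a law $\nu$ with marginals $F$ and $H$. On $\{\lambda>0\}$ it has a strictly positive density with respect to $F\otimes H$. Moreover, $\mathbb E_\nu[\tau\mid\lambda]=d^*(\lambda)$ (Ledoit and Péché, 2011, Theorems 3 and 4).

**(P3)** The function $s$ extends continuously from the upper half-plane to $(0,\infty)$. There it does not vanish, and $F'=\operatorname{Im}s/(\pi c)$ (Silverstein and Choi, 1995).

**(P4)** The bona fide nonlinear shrinkage estimator differs from $d^*(S)$ by $o(1)$ in $|\cdot|_2$, almost surely (Ledoit and Wolf, 2015, Theorem 3.1).

By (P2) and (P3), we may redefine $d^*$ off the support of $F$ so that it is continuous with values in $[h_0,h_1]$.

Let $\Psi$ be independent of $m$, with eigenvalues in $[1/b,b]$. Since $\operatorname{Var}(m'Zm)\le2\|Z\|^2/N$ for fixed symmetric $Z$, averaging over $m$ gives
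$$R(\Psi^{-1},\Sigma)=\mathbb EL(\Psi)+O(b^CN^{-1/2}),\qquad L(\Psi):=\langle\Psi\Sigma\Psi\rangle/\langle\Psi\rangle^2.\tag{A.1}$$
The inequality $x^2/y\ge2x-y$ gives
$$1/L(\Psi)\ge U(\Psi):=2\langle\Psi\rangle-\langle\Psi\Sigma\Psi\rangle=\langle\Sigma^{-1}\rangle-|A(\Psi-\Sigma^{-1})|_2^2.\tag{A.2}$$
Under any prior on $\Sigma$, put $\bar\Sigma:=\mathbb E[\Sigma\mid Y]$. The posterior loss of $w$ is $w'\bar\Sigma w$. Hence the Bayes rule plugs in $\bar\Sigma$, and its average risk is
$$\mathbb E\,(m'\bar\Sigma^{-1}m)^{-1}\ge1/\mathbb E\langle\bar\Sigma^{-1}\rangle.\tag{A.3}$$

### A.2 Proof of Theorem 3.1

It suffices to treat an arbitrary sequence $\Sigma$, with constants depending only on $(p,c,H,h_0,h_1)$. Constants written $C_k$ may also depend on $k$. In this proof $S$ is computed from the $T'$ training observations.

**Step 1: Validation.** Given the training data, $\langle\Psi S_{\rm val}\Psi\rangle/\langle\Psi\rangle^2$ has mean $L(\Psi)$ and variance at most $Cb^8T^{-1/2}$. There are $O(\log^8T)$ candidates, so the expected maximal error tends to zero. By (A.1), every fixed rational choice of $(b,k,\theta,\beta)$ satisfies
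$$\limsup R(\widehat\Sigma,\Sigma)\le\limsup\mathbb EL(\Psi).$$
Fix an integer $b\ge\max(h_1,1/h_0)$. Then $|D-d^*(S)|_2\to0$ by (P4), and $U(D^{-1})\to1/R_{\rm NL}$ by (P2). Since $L(\Psi)$ is bounded, taking $\beta=0$ proves (a).

**Step 2: Expansion in $\beta$.** For symmetric $Z$,
$$U(D^{-1}-Z)=U(D^{-1})+\langle(D^{-1}Z+ZD^{-1})(\Sigma-D)\rangle-\langle Z\Sigma Z\rangle.$$
We have $|[E]|_2\le|E|_2\le b|\beta||B|_2$. The normalized trace norm of $E-[E]$ is at most $2b|E|_2^2$. Therefore
$$\big|U(\Psi)-U(D^{-1})-\operatorname{Re}\big(\beta\langle B(\Sigma-D)\rangle\big)\big|\le C|\beta|^2|B|_2^2.\tag{A.4}$$
We shall show that $|B|_2$ is bounded w.h.p. and that the linear term has a nonvanishing mean.

**Step 3: The frequency.** Let $\varphi$ be the characteristic function of $p$. Since $|\varphi(u)-1|\le u^2/2$, the function
$$g(u):=\log\varphi(u)+u^2/2$$
is three times continuously differentiable on $[-1,1]$. On that interval $|\varphi(u)|\ge e^{-u^2}$ and $|g'(u)|\le Cu^2$.

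If $g'$ vanished on $(0,1/2)$, then $\varphi$ would agree with the normal characteristic function near zero. In that case $p$ would have the normal moments and would be normal. So we can fix a rational $\theta\in(0,1/2)$ with
$$\gamma:=-\mathrm ig'(\theta)\ne0.$$

**Step 4: The filter.** Put $M:=GA$, so that $z_t=\theta Mx_t$. By independence of the blocks, $\mathbb EG$ is the truncated binomial series of $\Sigma^{-1/2}$. Given $\varepsilon\in(0,1/2)$, fix $k$ such that $\|\mathbb EM-I\|\le\varepsilon$.

By (P1), $\max_l\|S_l\|\le C_k$ w.h.p. Telescoping the products writes each entry of $M-\mathbb EM$ as a bounded number of terms $u'(S_l-\Sigma)v$, with $u,v$ independent of block $l$. These vectors have norm at most $C_k$ whenever the other blocks satisfy the norm bound. In that case Rosenthal's inequality and the twelfth moment bound the conditional sixth moment of the term by $C_kN^{-3}$.

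A union bound over the $N^2$ entries now gives an event $\mathcal E$, determined by the pilot sample and holding w.h.p., on which $\|M\|\le C_k$ and all entries of $M-\mathbb EM$ are uniformly $o(1)$. On $\mathcal E$, uniformly in $j$,
$$|M_{jj}-1|\le\varepsilon+o(1),\qquad\sum_{l\ne j}M_{jl}^4\le8\varepsilon^4+o(1).\tag{A.5}$$

**Step 5: A noisy copy of the shocks.** Condition on a pilot sample in $\mathcal E$. The mean of $e^{\mathrm iz_{tj}}$ is $\Phi_j:=\prod_l\varphi(\theta M_{jl})$, and $|\Phi_j|\ge e^{-\|M\|^2}$. By Hoeffding's inequality and (P1), the event
$$\mathcal G:=\mathcal E\cap\{\|S\|\le C\}\cap\{\max_j|\widehat\varphi_j-\Phi_j|\le N^{-1/4}\}$$
holds w.h.p. On $\mathcal G$ we have $\sum_t|r_t|^2\le C_kN^2$, and so $|B|_2\le C_k$.

Let $r_t^\circ$ be $r_t$ with $\Phi_j$ in place of $\widehat\varphi_j$. On $\mathcal G$ this replacement changes $B$ by $o(1)$ in $|\cdot|_2$. Write $r_t^\circ=Kx_t+\xi_t$, where $K$ is the conditional mean of $r_t^\circ x_t'$. Then $\xi_tx_t'$ has conditional mean zero. Because $\mathbb E[xe^{\mathrm iux}]=-\mathrm i\varphi'(u)$,
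$$K_{jl}=-\mathrm i\frac{\varphi'}{\varphi}(\theta M_{jl})-\mathrm i\theta M_{jl}=-\mathrm ig'(\theta M_{jl}).$$
By (A.5), $|K-\gamma I|_2\le C\varepsilon+o(1)$, with $C$ independent of $k$.

Put $\Delta:=\Sigma-d^*(S)$ and $S_{\mathcal T}:=n^{-1}\sum_{\mathcal T}y_ty_t'$. Since $x_t=Wy_t$, on $\mathcal G$ we obtain
$$\langle B(\Sigma-D)\rangle=\gamma\langle S_{\mathcal T}W\Delta\rangle+\frac1{nN}\sum_{t\in\mathcal T}\xi_t'\Delta y_t+O(\varepsilon)+o_P(1).\tag{A.6}$$
The first term on the right is bounded in $L^2$, and so is the second on $\mathcal E$. Removing events of vanishing probability therefore changes their means by $o(1)$.

**Step 6: The residual term.** Fix $t\in\mathcal T$ and let $S_{(t)}:=S-y_ty_t'/T'$. For a polynomial $q$, induction on the degree shows that $q(S)y_t$ is a linear combination of the vectors $S_{(t)}^jy_t$. The coefficients are polynomials in the numbers $y_t'S_{(t)}^ly_t/T'$, each of which equals $\operatorname{Tr}(\Sigma S_{(t)}^l)/T'+o_P(1)$. Hence
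$$|q(S)y_t-Q_ty_t|=o_P(\sqrt N),$$
where the matrix $Q_t$ depends only on $S_{(t)}$ and is bounded when $\|S_{(t)}\|\le C$.

The event $\mathcal E\cap\{\|S_{(t)}\|\le C\}$ does not involve $x_t$. On it, $\xi_t'(\Sigma-Q_t)y_t/N$ has mean zero and is bounded in $L^2$. Approximating $d^*$ uniformly on $[0,C]$ by polynomials gives $\mathbb E[\xi_t'\Delta y_t/N;\mathcal E]\to0$. This expectation is the same for all $t\in\mathcal T$.

**Step 7: The main term.** The matrix $\Delta$ is a symmetric function of the training observations. By exchangeability and (P2),
$$\mathbb E\langle S_{\mathcal T}W\Delta\rangle=\mathbb E\langle SW\Delta\rangle\to J:=\int\lambda\tau^{-1/2}\big(\tau-d^*(\lambda)\big)\,d\nu.$$
Since $\mathbb E_\nu[\tau\mid\lambda]=d^*(\lambda)$,
$$J=\int\lambda\big(\tau^{-1/2}-d^*(\lambda)^{-1/2}\big)\big(\tau-d^*(\lambda)\big)\,d\nu.$$
The integrand is negative unless $\lambda=0$ or $\tau=d^*(\lambda)$. Given $\lambda>0$, the law of $\tau$ is equivalent to $H$, which is not a point mass. Thus $J<0$.

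**Step 8: Conclusion.** Choose $\varepsilon$ so that the $O(\varepsilon)$ term in (A.6) is at most $|\gamma J|/4$. This fixes $k$. Take a small rational $\beta\ne0$ with $\operatorname{Re}(\beta\gamma J)\ge|\beta||\gamma J|/2$. Expanding $1/U$ about $R_{\rm NL}$ and using (A.2), (A.4) and (A.6), we find
$$\limsup\mathbb EL(\Psi)\le R_{\rm NL}-\tfrac14R_{\rm NL}^2|\gamma J||\beta|+C_k|\beta|^2.$$
For small $|\beta|$ the right side is below $R_{\rm NL}$. ■

### A.3 Proof of Proposition 3.1

The upper bound is Theorem 3.1(a). For the lower bound, draw the eigenvectors of $\Sigma$ from Haar measure. By (A.3), it suffices to show that $\mathbb E|\bar\Sigma-d^*(S)|_2^2\to0$. By (P2),
$$\mathbb E\langle\bar\Sigma d^*(S)\rangle=\mathbb E\langle\Sigma d^*(S)\rangle\to\int d^{*2}dF.$$
So we only need $\limsup\mathbb E|\bar\Sigma|_2^2\le\int d^{*2}dF$.

The normal likelihood is proportional to $\exp[-T\operatorname{Tr}(S\Sigma^{-1})/2]$. The posterior is therefore invariant under every orthogonal matrix that commutes with $S$. Hence $\bar\Sigma$ is diagonal in the sample eigenbasis and scalar on the kernel of $S$. For $c>1$ that scalar tends to $d^*(0)$, by (P1) and (P2). By Jensen's inequality, it remains to bound the mean of
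$$\Theta:=N^{-1}\sum_{\lambda_i>0}(u_i'\Sigma u_i)^2.$$

Let $\Lambda\subset(0,\infty)$ be a compact interval whose interior contains $[h_0(1-\sqrt c)^2,h_1(1+\sqrt c)^2]$. For $z=x+\mathrm i\eta$, residue calculus gives
$$\frac\eta\pi\operatorname{Re}\int_{\mathbb R}\frac{dx}{(\lambda-z)(\lambda'-\bar z)}=\frac{4\eta^2}{(\lambda-\lambda')^2+4\eta^2}.$$
W.h.p., restricting the integral to $\Lambda$ changes this by $O(\eta)$ for two nonzero sample eigenvalues, and leaves $O(\sqrt\eta)$ if one is zero. Put $Q:=(S-z)^{-1}$. Dropping the nonnegative off-diagonal terms yields, w.h.p.,
$$\Theta\le\frac\eta\pi\int_\Lambda\langle Q\Sigma Q^*\Sigma\rangle\,dx+C\sqrt\eta.$$

Let $P:=(YY'/T-z)^{-1}$, and let superscripts mark deleted observations. The standard resolvent identities are
$$\sum_t|P_{1t}|^2=\frac{\operatorname{Im}P_{11}}\eta,\qquad P_{12}=zP_{11}P_{22}^{(1)}\,\frac{y_1'Q^{(12)}y_2}T.$$
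The diagonal entries are bounded and tend to $s(z)$ in probability. The first identity and exchangeability give $T\,\mathbb E|P_{12}|^2\to\operatorname{Im}s/\eta-|s|^2$. The second gives
$$T\,\mathbb E|P_{12}|^2=c|z|^2|s|^4\,\mathbb E\langle Q\Sigma Q^*\Sigma\rangle+o(1).$$
Let $N\to\infty$ and then $\eta\to0$. By (P3),
$$\limsup\mathbb E\Theta\le\int_\Lambda\frac{\operatorname{Im}s(x)}{\pi cx^2|s(x)|^4}\,dx=\int_{\lambda>0}d^{*2}dF.\qquad\blacksquare$$

### A.4 Proof of Theorem 4.1

Here constants do not depend on $c$, which is small. If $\mathbb E\psi(x)=0$ and $\mathbb Ex\psi(x)=1$, and $\psi$ acts on vectors entrywise, independence gives
$$\operatorname{Var}\big(\psi(x_t)'Kx_t\big)=\mathbb E\psi^2\cdot\operatorname{Tr}K'K+\operatorname{Tr}K^2+O\Big(\sum_lK_{ll}^2\Big),\tag{$*$}$$
provided $\psi$ and $x\psi$ are square integrable.

**Upper bound.** We use a one-step construction, as Chen and Bickel (2006) do in fixed dimension. Let $\psi$ be the projection of $\rho$ in $L^2(p)$ onto the span of $1$, $x$ and a smooth compactly supported approximation of $\rho$. Then $\psi'$ and $\psi''$ are bounded. Integration by parts gives
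$$\mathbb E\psi=0,\qquad\mathbb Ex\psi=1,\qquad\mathbb E\psi'=\mathbb E\psi^2=:\mathcal I_0,$$
and $\mathcal I_0$ can be made arbitrarily close to $\mathcal I$.

Let $\widehat A$ be the square root of the sample covariance matrix of the first $T_0:=\lceil c^{1/4}T\rceil$ observations. Let $T_1:=T-T_0$. Define $\mathcal K_A(Z):=2Z+\mathcal I_0(A^{-1}ZA+AZA^{-1})$ and
$$G:=\frac1{T_1}\sum_{t>T_0}\psi(\widehat A^{-1}y_t)y_t'-\widehat A,\qquad\widetilde A:=\widehat A+\mathcal K_{\widehat A}^{-1}(G+G').\tag{A.7}$$
If $\widehat A$ is singular, take $\widetilde A:=I$. Clip the eigenvalues of $\widetilde A$ to $[\sqrt{h_0}/2,2\sqrt{h_1}]$, and let $\Psi$ be the inverse square of the result.

Put $\delta:=c^{3/8}$, and let $C_0$ be the sample covariance matrix of the first $T_0$ shock vectors. W.h.p., $\|C_0-I\|\le3\delta$ and all diagonal entries of $C_0-I$ are at most $\delta^2$ in absolute value. Condition on such a sample.

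Write $\widehat A^{-1}A=I+\Delta$. Then $\|\widehat A-A\|+\|\Delta\|\le C\delta$. The identity $(I+\Delta)C_0(I+\Delta)'=I$ gives $|\Delta_{jj}|\le C\delta^2$.

Let $\Delta_j$ be row $j$ of $\Delta$, and let $x$ be a fresh shock vector. By Taylor's formula,
$$\mathbb E\big[(\psi(x_j+\Delta_jx)-\psi(x_j))\,x'\big]=\mathcal I_0\Delta_j+O(|\Delta_{jj}|+|\Delta_j|^2)$$
in Euclidean norm. The corresponding sample average has total variance at most $CN\delta^2/T_1\le C\delta^4$. Thus
$$\frac1{T_1}\sum_{t>T_0}\psi(\widehat A^{-1}y_t)x_t'=I+\mathcal I_0\Delta+\Xi+\mathrm{rem},\qquad\Xi:=\frac1{T_1}\sum_{t>T_0}\psi(x_t)x_t'-I.$$
Here and below, $\mathrm{rem}$ denotes a matrix with $\mathbb E|\mathrm{rem}|_2^2\le C\delta^4$. Since $\Delta=\widehat A^{-1}(A-\widehat A)$,
$$G+G'=\mathcal K_{\widehat A}(A-\widehat A)+\Xi A+A\Xi'+\mathrm{rem}.$$
As operators for $|\cdot|_2$, both $\mathcal K_A$ and $\mathcal K_{\widehat A}$ are at least $2$, and they differ by $O(\delta)$. Hence
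$$\widetilde A=A+E+\mathrm{rem},\qquad E:=\mathcal K_A^{-1}(\Xi A+A\Xi').$$

Apply (P1) to the entries $x+\zeta\psi(x)$ for $\zeta\in\{\pm1,\pm\mathrm i\}$ and polarize. This gives $\|\Xi\|\le C\sqrt c$ w.h.p. In the eigenbasis of $A$, the map $\mathcal K_A^{-1}$ multiplies entry $(i,j)$ by $h(\log a_i-\log a_j)$, where $h(u)=(2+2\mathcal I_0\cosh u)^{-1}$. Since $h$ has an integrable Fourier transform, $\mathcal K_A^{-1}$ is an integrable combination of unitary conjugations. Therefore $\|E\|\le C\sqrt c$ w.h.p.

On that event clipping fixes $A+E$, and so
$$A(\Psi-\Sigma^{-1})=-A^{-1}(AE+EA)\Sigma^{-1}+\mathrm{rem}.$$
For $i\ne j$, apply $(*)$ with $K=a_jv_iv_j'+a_iv_jv_i'$:
$$T_1\,\mathbb E(v_i'Ev_j)^2=\frac{\tau_i\tau_j}{\mathcal I_0(\tau_i+\tau_j)+2a_ia_j}+O\Big(\sum_lv_{il}^2v_{jl}^2\Big).$$
The error terms and the terms with $i=j$ sum to $O(N)$, for every orientation.

Let $\Gamma_0$ be $\Gamma$ with $\mathcal I_0$ in place of $\mathcal I$, and put $\omega:=|A(\Psi-\Sigma^{-1})|_2^2$, which is bounded. Summing over $i,j$ gives
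$$\limsup\mathbb E\omega\le c\Gamma_0/R_0+Cc^{5/4},\qquad\limsup\mathbb E\omega^2\le Cc^{3/2}.$$
With $\mu:=\langle\Sigma^{-1}\rangle\to1/R_0$, inequality (A.2) and the boundedness of $L$ give $L(\Psi)\le1/\mu+\omega/\mu^2+C\omega^2$. Hence
$$\limsup R_N^*\le R_0(1+\Gamma_0c)+Cc^{5/4}.$$
Letting $\mathcal I_0\to\mathcal I$ after $c\to0$ proves the upper bound.

**Lower bound.** The argument is of van Trees type (Gill and Levit, 1995). Draw the eigenvectors from Haar measure. Put $\Psi:=\bar\Sigma^{-1}$, $\Psi_{ij}:=v_i'\Psi v_j$ and $\bar\omega:=\mathbb E|A(\Psi-\Sigma^{-1})|_2^2$. Since $\mathbb EU(\Psi)=\mathbb E\langle\Psi\rangle$, (A.2) and (A.3) give
$$R_N^*\ge1/(\mu-\bar\omega).$$
In particular, $\limsup\bar\omega=O(c)$ by the upper bound. With $b_i:=\mathbb E\Psi_{ii}-1/\tau_i$,
$$\bar\omega\ge\frac1N\sum_{i\ne j}\tau_i\,\mathbb E\Psi_{ij}^2,\qquad\frac1N\sum_ib_i^2\le\frac{\bar\omega}{h_0}.$$

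Rotate $v_i$ toward $v_j$ in their common plane at unit speed. The assumptions on $f$ make the resulting family of laws differentiable in quadratic mean. Its score is
$$\ell=\sum_t\rho(x_t)'Kx_t,\qquad K=(a_i-a_j)A^{-1}(v_iv_j'+v_jv_i').$$
By $(*)$, averaged over the eigenvectors,
$$\mathbb E\ell^2=T\Big[\frac{(\tau_i-\tau_j)^2}{\tau_i\tau_j\,e(\tau_i,\tau_j)}+O(1/N)\Big].$$
The rotation preserves Haar measure, so $\mathbb E\Psi_{ij}$ is constant along it. Differentiating gives
$$\mathbb E[\Psi_{ij}\ell]=\mathbb E[\Psi_{ii}-\Psi_{jj}]=1/\tau_i-1/\tau_j+b_i-b_j.$$
For $|\tau_i-\tau_j|>\eta$, the Cauchy–Schwarz inequality therefore yields
$$T\,\mathbb E\Psi_{ij}^2\ge\frac{e(\tau_i,\tau_j)}{\tau_i\tau_j}-C_\eta\big(|b_i|+|b_j|+1/N\big).$$
Summing,
$$\liminf\bar\omega\ge c\,\big[\Gamma/R_0-C\,(H\otimes H)\{|\tau-\tau'|\le\eta\}-C_\eta\sqrt c\,\big].$$
Let $c\to0$ and then $\eta\to0$. Since $H$ has no atoms, the lower bound follows.

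Finally, the normal law has $\Gamma=1$, so Proposition 3.1 gives the expansion of $R_{\rm NL}$. ■

### A.5 Proof of Theorem 5.1(a)

Let $\mathcal A$ be the countable set of atoms of $p$. Null sets of $\Sigma$ and of $A$ correspond to each other.

We use two standard facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber.

For a set $\Omega$ of positions $(t,j)$, define
$$\mathcal N(Y,\Omega):=\{Z\text{ symmetric}:(YZ)_{tj}=0\text{ for all }(t,j)\in\Omega\}.$$

**Lemma A.1.** *Let $0<\kappa<1$ and $T_0/N\to\alpha>\max(1,1/(2\kappa))$. Let $\Omega$ be the set of positions in the first $T_0$ rows where $X_{tj}\in\mathcal A$. Then $N^{-2}\dim\mathcal N(XA,\Omega)\to0$ in probability, uniformly over $A$ outside a null set.*

*Proof.* Fix $\Omega$ and the values of $X$ on it. There are countably many possibilities. The minors of the map $Z\mapsto(XAZ)_\Omega$ are polynomials in $A$ and the remaining entries of $X$. Hence, for almost every $A$, the rank almost surely equals its maximum over all symmetric $A$ and all values of those entries.

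Scaling those entries to infinity shows that this maximum is at least the rank obtained from any $X$ that vanishes on $\Omega$. It therefore suffices to exhibit one such $X$ and one symmetric $A$ with large rank.

*A block pattern.* Take integers $k<l<\alpha k$ with $q_0:=k/(2l)<\kappa$. Later $k$ will grow with $l/k$ fixed. For small $\eta>0$, represent $\Omega$ as $\Omega_0\setminus\Omega_1$, where $\Omega_0$ and $\Omega_1$ are independent Bernoulli patterns of densities $\kappa/(1-\eta)$ and $\eta$.

By Chernoff's bound and a union bound, w.h.p. $\Omega_1$ has density at least $\eta/2$ in every submatrix with at least $\eta N$ rows and columns. A sufficiently large pattern of fixed positive density contains a full $l\times k$ block (Kővári et al., 1954). Greedily, we find in $\Omega_1$ a number $u:=\lfloor(1-\eta)N/k\rfloor$ of full blocks with disjoint rows and disjoint columns.

Give $X$ algebraically independent entries on these blocks and zeros elsewhere. Give $A$ further algebraically independent entries, subject to symmetry, on the $uk$ indices used, and zeros elsewhere.

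Let $\Pi$ be the set of positions whose row and column belong to different blocks. Consider the functionals $Z\mapsto(XAZ)_{tj}$ for $(t,j)\in\Pi$. There are $u(u-1)kl$ of them. Their rank is $r=(uk)^2/2+O(N)$, because the used part of $XA$ has full column rank and the blocks themselves contain only $O(N)$ positions. Thus $r/|\Pi|\to q_0$.

*Symmetry.* The rank of every subfamily is unchanged by permuting the rows within a block, the columns within a block, or the blocks. Indeed, these operations only relabel the independent entries of $X$ and $A$ and the coordinates of $Z$. They act transitively on $\Pi$. Under the stabilizer of one position, every other position has an orbit of size at least $k-1$.

*A sharp threshold.* Retain each functional independently with probability $q$. Let $\pi(q)$ be the probability that a given functional lies in the span of the other retained ones. The expected rank has derivative $|\Pi|(1-\pi(q))$, so
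$$\int_0^1(1-\pi(q))\,dq=q_0+o(1).$$
Since $\pi$ is increasing, $\pi(q_1)\ge1-q_0/q_1-o(1)$ at $q_1:=(q_0+\kappa)/2$.

For an increasing event, $\pi'$ is the sum of the influences, that is, of the probabilities that the individual coordinates are pivotal. By Talagrand (1994),
$$\pi'\ge c_0\,\pi(1-\pi)\log(1/\text{largest influence})$$
with an absolute constant $c_0>0$. By symmetry, the largest influence is at most $\pi'/(k-1)$. Distinguishing whether or not $\pi'\ge\sqrt{k-1}$, we obtain $\pi'\ge c_1\pi(1-\pi)\log(k-1)$.

Integrating from $q_1$ to $\kappa$ gives $1-\pi(\kappa)\le Ck^{-c_2}$ for some $c_2>0$. Since $\Omega_0$ is independent of the blocks, the functionals in $\Omega_0\cap\Pi$ have expected rank at least $r-Ck^{-c_2}N^2$. Deleting $\Omega_1$ loses at most $|\Omega_1|$. Consequently, for almost every $A$,
$$N^{-2}\,\mathbb E\dim\mathcal N(XA,\Omega)\le C\eta+Ck^{-c_2}+o(1),$$
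with a bound that does not depend on $A$. Both $\eta$ and $1/k$ can be taken arbitrarily small. ■

**Lemma A.2.** *Let $\mathcal M$ be a countable union of semialgebraic sets of $N\times N$ matrices, each of dimension at most $d$. For almost every positive definite $A$, the following holds. If $\widetilde W$ is positive definite and $A\widetilde W\in\mathcal M$, then $A\widetilde W$ has an eigenvalue $\lambda$ with $\operatorname{rank}(\widetilde W-\lambda A^{-1})\le2d/N$.*

*Proof.* The matrix $M=A\widetilde W$ is diagonalizable over the reals, and $MA$ is symmetric. Fix a matrix $M=P\Lambda P^{-1}$ with real diagonal $\Lambda$ and eigenvalue multiplicities $n_1\ge n_2\ge\cdots$. For symmetric $A$, the product $MA$ is symmetric exactly when $P^{-1}A(P^{-1})'$ commutes with $\Lambda$. This condition has codimension
$$\tfrac12\Big(N^2-\sum_jn_j^2\Big)\ge\tfrac12N(N-n_1).$$
So the pairs $(M,A)$ with $M\in\mathcal M$ and $N-n_1>2d/N$ lie in countably many semialgebraic sets of dimension below $N(N+1)/2$. Their projections onto $A$ are null. ■

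**The case $\kappa=1$.** Choose any positive definite $\widetilde W$, with eigenvalues in $[h_1^{-1/2},h_0^{-1/2}]$, such that all entries of $Y\widetilde W$ lie in $\mathcal A$. The true $W$ qualifies. Since $c<1$, $X$ has full column rank w.h.p. Then $A\widetilde W=(X'X)^{-1}X'Y\widetilde W$ belongs to a fixed countable set. By Lemma A.2 with $d=0$, $\widetilde W$ is a multiple of $W$. Plugging in $\widetilde W^{-2}$ gives the optimal portfolio exactly.

**The case $0<\kappa<1$.** Split $T=T_0+n$, where $T_0$ satisfies Lemma A.1 and $n/N$ has a positive limit. Fix a small $\varepsilon>0$. Call a symmetric $\widetilde W$ with eigenvalues in $[h_1^{-1/2},h_0^{-1/2}]$ *admissible* if:

(i) the set $\widetilde\Omega:=\{(t,j):t\le T_0,\ (Y\widetilde W)_{tj}\in\mathcal A\}$ satisfies $\dim\mathcal N(Y,\widetilde\Omega)\le\varepsilon N^2$;

(ii) for each $t>T_0$, the set $Q_t:=\{j:(Y\widetilde W)_{tj}\in\mathcal A\}$ has at least $(\kappa-\varepsilon)N$ elements.

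The true $W$ is admissible w.h.p. Select any admissible $\widetilde W$, or the identity if there is none, and plug in $\widetilde W^{-2}$. In both cases of the proof the qualifying pairs $(Y,\widetilde W)$ form a countable union of semialgebraic sets, so the selection can be made measurable.

We show that $M:=A\widetilde W$ must lie in a fixed set of small dimension. For $t>T_0$, let $P_t:=\{j:X_{tj}\in\mathcal A\}$. Let $r_t$ be the rank of the submatrix $M[P_t^c,Q_t]$. We claim that, almost surely, every admissible $\widetilde W$ satisfies
$$\sum_{t>T_0}r_t\le\varepsilon N^2.\tag{A.8}$$

Condition on the first $T_0$ rows and on the positions and values of the atoms in the other rows. The remaining, free entries of $X$ have a joint density. By (i), $\widetilde W$ lies in one of countably many affine spaces of dimension at most $\varepsilon N^2$, which are now fixed.

Fix one such space, the sets $Q_t$, the values of $Y\widetilde W$ on them, and ranks $r_t$ that violate (A.8). For each $\widetilde W$, these data impose $\sum r_t$ independent linear equations on the free entries. The solution pairs thus form a semialgebraic set whose dimension is smaller than the number of free entries. Its projection onto those entries is null. A countable union proves (A.8).

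Fix an integer $L$. By (A.8), for large $N$ we can choose $L$ rows with $r_t\le C\varepsilon N$. By Hoeffding's inequality and a union bound, w.h.p. every intersection of $i\le L$ distinct sets $P_t$ has at most $(\kappa^i+\varepsilon)N$ elements. For any subset $\mathcal S$ of the chosen rows,
$$\operatorname{rank}M\Big[\Big(\bigcap_{t\in\mathcal S}P_t\Big)^c,\ \bigcap_{t\in\mathcal S}Q_t\Big]\le\sum_{t\in\mathcal S}r_t.\tag{A.9}$$
Since $M$ is invertible, two distinct chosen rows satisfy
$$|Q_t\cap Q_{t'}|\le|P_t\cap P_{t'}|+r_t+r_{t'}\le(\kappa^2+C\varepsilon)N.$$

Let $\mathcal S(j)$ be the set of chosen rows with $j\in Q_t$. The last bound and (ii) give
$$\frac1N\sum_j\big(|\mathcal S(j)|-\kappa L\big)^2\le L+C\varepsilon L^2.$$
Hence $|\mathcal S(j)|\ge\kappa L/2$ for all but a fraction $C(1/L+\varepsilon)$ of the columns.

Write $M=M_1+M_2$, where column $j$ of $M_1$ keeps the entries with row index in $\bigcap_{t\in\mathcal S(j)}P_t$. Then $M_1$ has at most $[C(1/L+\varepsilon)+\kappa^{\kappa L/2}]N^2$ nonzero entries. Grouping the columns by $\mathcal S(j)$ and using (A.9) gives $\operatorname{rank}M_2\le C2^LL\varepsilon N$.

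Given $\eta>0$, choose $L$ large and then $\varepsilon$ small. W.h.p., $M$ is then the sum of a matrix with at most $\eta N^2$ nonzero entries and a matrix of rank at most $\eta N$. Such sums form a semialgebraic set of dimension at most $3\eta N^2$, which does not depend on $A$.

By Lemma A.2, $\operatorname{rank}(\widetilde W-\lambda W)\le6\eta N$ for some $\lambda$ bounded away from zero and infinity. Thus $|\widetilde W^2-\lambda^2\Sigma^{-1}|_2^2\le C\eta$.

If $w^*$ is the optimal portfolio, the excess loss of $w$ is $(w-w^*)'\Sigma(w-w^*)$. Plug-in weights do not depend on the scale $\lambda$. Averaging over $m$ gives $\limsup\operatorname{Reg}_N\le C\eta$, and $\eta$ is arbitrary. ■

### A.6 Proof of Theorem 5.1(b)

Draw $W$ uniformly from $\mathcal W:=\{h_1^{-1/2}I\le W\le h_0^{-1/2}I\}$. Suppose $\operatorname{Reg}_N\to0$ along a subsequence. Then the Bayes rule satisfies $\mathbb E|w-w^*|^2\to0$. Averaging over $m$,
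$$\mathbb E\big|\bar\Sigma^{-1}/\langle\bar\Sigma^{-1}\rangle-\Sigma^{-1}/\langle\Sigma^{-1}\rangle\big|_2^2\to0.$$
Since $\langle S\rangle-\langle\Sigma\rangle\to0$ in probability, the scale can also be estimated. We obtain an estimator $\widehat W(Y)\in\mathcal W$ with $\mathbb E|\widehat W-W|_2^2\to0$. We show that no such estimator exists.

**Revealing the atoms.** Enlarge $\mathcal A$ to a set outside which $p$ has a bounded density with bounded support. The added mass can be arbitrarily small. Reveal the set $\Omega$ of positions where $X$ falls in the enlarged set, together with the values $a$ there. For every $Y$,
$$\dim\mathcal N(Y,\Omega)\ge\max\big\{N^2/2-|\Omega|,\ (N-T)_+^2/2\big\}.$$
Because $c>\min(1,2\kappa)$, there is an $\varepsilon>0$ such that w.h.p. this is at least $k:=\lceil\varepsilon N^2\rceil$. Also $|a|^2\le2NT$ w.h.p. Condition on such a pair $(\Omega,a)$, which is independent of $W$.

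By approximation in $L^2$, we may assume that $\widehat W$ is continuous. Add independent noise, uniform on $[-\zeta,\zeta]$, to the revealed shocks. The risk of a continuous estimator converges as $\zeta\to0$. It therefore suffices to prove a lower bound that is uniform in $\zeta\in(0,1]$.

The pair $(W,Y)$ now has a density. It is supported on $\mathcal W\times\{\|Y\|_F\le CN\}$ and is at most $e^{CN^2}\chi(W,Y)/\operatorname{vol}\mathcal W$, where
$$\chi(W,Y):=(2\zeta)^{-|\Omega|}\,\mathbf 1\big\{|(YW)_{tj}-a_{tj}|\le\zeta\text{ on }\Omega\big\}.$$

**Sliding along the undetermined directions.** Fix $Y$ and a $k$-dimensional subspace $\mathcal N\subset\mathcal N(Y,\Omega)$. The function $\chi(\cdot,Y)$ is constant along $\mathcal N$.

A standard normal element of $\mathcal N$ is a projection of a standard normal symmetric matrix. By Jensen's inequality, its expected operator norm is at most $C\sqrt N$, while its expected Frobenius norm is of order $\sqrt k$. Its length and direction are independent. By Markov's inequality there is therefore an $\varepsilon'>0$ such that at least half of the Frobenius ball of radius $\varepsilon'\sqrt N$ in $\mathcal N$ has operator norm at most $h_1^{-1/2}/2$.

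Adding such a matrix to a point of $\mathcal W$ gives a point of
$$\mathcal W^+:=\{\tfrac12h_1^{-1/2}I\le W\le2h_0^{-1/2}I\}.$$
Let $\mathcal B:=\{W\in\mathcal W:|W-\widehat W(Y)|_2\le\delta\}$. Every slice of $\mathcal B$ parallel to $\mathcal N$ lies in a ball of radius $\delta\sqrt N$. Comparing slices,
$$\int_{\mathcal B}\chi\,dW\le2(\delta/\varepsilon')^k\int_{\mathcal W^+}\chi\,dW.$$

For $W\in\mathcal W^+$, the substitution $X=YW$ shows that the integral of $\chi$ over $\|Y\|_F\le CN$ is at most $e^{CN^2}$. Both $\mathcal W$ and $\mathcal W^+$ are balls in operator norm, so the ratio of their volumes is also at most $e^{CN^2}$. Altogether,
$$\mathbb P\big(|\widehat W-W|_2\le\delta\big)\le2e^{CN^2}(\delta/\varepsilon')^k,$$
with $C$ independent of $\delta$ and $\zeta$. For small fixed $\delta$ the right side tends to zero. Hence $\liminf\mathbb E|\widehat W-W|_2^2\ge\delta^2$, a contradiction. ■
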